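\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exple}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathcal P_p}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathbf n}

\title{Generalized Hoeffding--Sobol Decomposition for Gaussian Mixtures -- Existence Criteria and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $p$ input variables that follow a finite mixture of nondegenerate Gaussian distributions. We ask whether every square integrable model has a generalized Hoeffding--Sobol decomposition. The decomposition is always unique, but it can fail to exist as soon as $p=3$. For mixtures of two Gaussians, we give an explicit necessary and sufficient condition on the means and covariances. For any number of components, we decide the question for all covariance matrices outside a Lebesgue null set. In particular, a mixture of the independence copula and a nondegenerate Gaussian copula has the property if and only if at most one pair of inputs is correlated. When the property fails, some generalized sensitivity index is unbounded, above and below, over the models for which it is defined.
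\end{abstract}

\tableofcontents

\section{Introduction}

Variance-based sensitivity analysis starts by expanding a model into main effects and interactions. For independent inputs the expansion is due to Hoeffding \cite{hoef}, and it yields the indices of Sobol \cite{sobol}. For dependent inputs, Stone \cite{stone} and Hooker \cite{hooker} only require each term to be orthogonal to the functions of a strict subset of its variables. The result is called the hierarchically orthogonal functional decomposition (HOFD).

Chastaing, Gamboa and Prieur \cite{cgp} proved that every square integrable model has a unique HOFD if the input density, taken with respect to a product measure, satisfies
\begin{equation}\tag{C.2}
p_X\ge M\,p_{X_u}\,p_{X_{u^c}}\qquad\text{for some $M>0$ and all }u\subseteq\{1,\dots,p\}.
\end{equation}
They used it to define generalized sensitivity indices. Their example in arbitrary dimension, from which their numerical experiments are built, is the mixture
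\[
\alpha N_p(m,\Sigma)+(1-\alpha)N_p(\mu,\Omega),\qquad \Sigma\text{ diagonal},\quad \Omega\prec\Sigma .
\]
Here $\Omega\prec\Sigma$ means that $\Sigma-\Omega$ is positive definite. For $p=2$ they also treat the mixture of a product distribution with any density having the same marginals. Gaussian mixtures have smooth positive densities and light tails, so one may suspect that these restrictions come only from the method of proof.

Later work does not settle this. Il Idrissi \emph{et al.} \cite{idrissi} replace (C.2) by sufficient conditions involving a matrix of angles between subspaces. Ferrere \emph{et al.} \cite{ferrere} describe the terms of the HOFD explicitly, for densities bounded above and below on a box. Kuskova \emph{et al.} \cite{kuskova} study three Gaussian inputs with one correlated pair. They show that the conditions of both \cite{cgp} and \cite{idrissi} can fail there, while the sums of the spaces of a given interaction order remain closed. They ask for necessary and sufficient conditions and for non-Gaussian extensions. For a single Gaussian distribution, closedness of such sums also follows from a theorem of Hartz \cite{hartz} on Fock spaces, and we claim no novelty for that case. For general distributions, sums of marginal subspaces are known not to be always closed \cite{rt}.

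We show that the restrictions of \cite{cgp} can be relaxed but not removed, and we find the limit.
\begin{itemize}
\item For two components, Theorem \ref{th:two} gives a necessary and sufficient condition, valid in every dimension and for all parameters.
\item For any number of components and $p\ge3$, Theorem \ref{th:gen} gives a sufficient condition and a condition for failure. One of the two holds for almost every choice of the covariance matrices. For $p\le2$ the HOFD always exists.
\item The assumption $\Omega\prec\Sigma$ is only needed on the principal submatrices of size $p-1$, and $\Sigma$ need not be diagonal. Conversely, for $p\ge4$ and almost all covariances, one component must dominate the others on all principal submatrices of size $p-2$ (Corollary \ref{cor:dom}).
\end{itemize}

The obstruction has a simple description. Condition on an extreme value of some inputs, at which the component that generated the observation is still in doubt. Two further inputs may each be enough to identify this component with high probability. They then carry almost the same information, and their interactions with the conditioning inputs cannot be separated in a stable way. Most of the work lies in proving that the HOFD exists when this obstruction is absent. To do so, we reduce existence to uniqueness for limits of conditional distributions. The reduction borrows two ideas. The first is to study sums of subspaces through representations of the algebra generated by their projections, as in \cite{hartz}. The second is localization at infinity, from spectral theory \cite{gi}.

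Section \ref{s2} states the general results. Section \ref{s3} applies them to the families used in \cite{cgp} and gives an explicit model with no decomposition. Section \ref{s4} concludes. The proofs are in the Appendix.

\section{Generalized Hoeffding decomposition for Gaussian mixtures}\label{s2}

\subsection{Notation and standing assumptions}

Let $\Pp=\{1,\dots,p\}$. Throughout, $X=(X_1,\dots,X_p)$ has distribution
\[
P=\sum_{k=1}^K\alpha_kP_k,\qquad P_k=N_p(m_k,\Sigma_k),\quad \alpha_k>0,\quad \Sigma_k\succ0 .
\]
For $u\subseteq\Pp$, we write $\Sigma_{k,u}$ for the principal submatrix indexed by $u$. We identify $\R^u$ with the vectors supported in $u$. Let $H_u=H_u(P)$ be the subspace of $L^2(P)$ made of the functions of $x_u$. Let $H_u^0$ be the set of $h\in H_u$ that are orthogonal to $H_v$ for all $v\subsetneq u$.

\begin{defi}
A HOFD of $\eta\in L^2(P)$ is an expansion $\eta=\sum_u\eta_u$ with $\eta_u\in H_u^0$. We call $P$ \emph{decomposable} if every $\eta\in L^2(P)$ has a unique HOFD.
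\end{defi}

Thus decomposability is the conclusion of \cite[Theorem 1]{cgp}. We need the same notions in an abstract form. A \emph{system} is a family $(L_u)_{u\subseteq I}$ of closed subspaces of a Hilbert space, increasing in $u$, where $I$ is a finite set. We identify it with its family of orthogonal projections $(E_u)$, and we define $L_u^0$ in the same way as $H^0_u$.

\begin{defi}
A system is \emph{free} if $\sum_uh_u=0$, with $h_u\in L_u^0$, forces all the $h_u$ to vanish. It is \emph{stable} if there is $c>0$ such that $\|\sum_uh_u\|^2\ge c\sum_u\|h_u\|^2$ for all $h_u\in L_u^0$.
\end{defi}

By induction, $\sum_{v\subseteq u}L_v^0$ is dense in $L_u$. In a stable system this sum is closed and direct, so that
\begin{equation}\label{eq:inter}
L_u=\bigoplus_{v\subseteq u}L_v^0,\qquad L_u\cap L_v=L_{u\cap v}.
\end{equation}
By the open mapping theorem, $P$ is decomposable if and only if $(H_u)$ is stable.

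\subsection{Uniqueness and generalized sensitivity indices}

Uniqueness requires no condition on the parameters.

\begin{prop}\label{pr:uniq}
For every finite Gaussian mixture, the system $(H_u)$ is free.
\end{prop}

Hence, if a nonconstant output $Y=\eta(X)$ has a HOFD, the indices of \cite{cgp} are well defined. They can be written $S_u=\operatorname{Cov}(\eta_u(X_u),Y)/V(Y)$.

\begin{prop}\label{pr:ind}
Suppose that $P$ is not decomposable. Then the models having a HOFD form a meagre subset of $L^2(P)$. Moreover, for some $u$, the index $S_u$ has supremum $+\infty$ and infimum $-\infty$ over these models.
\end{prop}

\subsection{Limits of conditional distributions}

Fix $w\subsetneq\Pp$, possibly empty, and set $I=w^c$. Given $X_w=x_w$, the vector $X_I$ has distribution $\sum_ka_kN(\mu_k,\Gamma_k)$. The matrices $\Gamma_k$ do not depend on $x_w$. The parameter $\theta(x_w)=(a_k,\mu_k)_k$ is continuous in $x_w$.

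To compare these distributions, we place them in one Hilbert space. Let $\gamma_k=N(0,\Gamma_k)$ and $\mathcal G=\bigoplus_kL^2(\gamma_k)$. For any weights and means $\theta=(a_k,\mu_k)_k$, and for $u\subseteq I$, let $E_u^\theta$ be the projection of $\mathcal G$ onto
\[
L_u^\theta=\Big\{\big(\sqrt{a_k}\,f(\mu_k+\cdot)\big)_k\ :\ f\in H_u\Big(\sum_ka_kN(\mu_k,\Gamma_k)\Big)\Big\}.
\]
The system $(L^\theta_u)$ is an isometric copy of the system of the mixture with parameter $\theta$.

\begin{defi}
Let $\mathcal L_w$ be the closure of $\{(E_u^{\theta(x_w)})_{u\subseteq I}:x_w\in\R^w\}$ in the strong operator topology. The elements of the sets $\mathcal L_w$ are the \emph{limit systems} of $P$.
\end{defi}

Strong limits of increasing families of projections are again such families, so these are indeed systems. The next result is the key to all our criteria.

\begin{theor}\label{th:lim}
For a finite Gaussian mixture $P$, the following are equivalent:
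\begin{enumerate}
\item[(a)] $P$ is decomposable;
\item[(b)] every limit system of $P$ is stable;
\item[(c)] every limit system of $P$ is free.
\end{enumerate}
\end{theor}

\begin{cor}\label{cor:easy}
The mixture $P$ is decomposable if $p\le2$, or if the $\Sigma_k$ are all proportional to one matrix, or if they are all diagonal.
\end{cor}

\subsection{Mixtures of two components}

For $K\ge2$, set
\[
q_u^k(x)=(x-m_k)_u^{\top}\Sigma_{k,u}^{-1}(x-m_k)_u,\qquad
\ell_u^k(x)=\min_{l\ne k}q_u^l(x)-q_u^k(x),
\]
with $q^k_\emptyset=0$. We call $\ell^k_u$ the \emph{margin} of component $k$. Up to a bounded term, it is twice the posterior log-odds of this component given $X_u=x_u$. Let
\[
A_w^k=m_k+\Sigma_k\R^w=\{x\in\R^p:\ x=\E_{P_k}(X\mid X_w=x_w)\}
\]
be the regression subspace of component $k$. Each $q_u^l(x)$ is nondecreasing in $u$, and $q^k_u=q^k_w$ on $A_w^k$ for $u\supseteq w$. Hence, on $A_w^k$, the margin $\ell_u^k$ is nondecreasing in $u\supseteq w$.

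\begin{theor}\label{th:two}
Let $K=2$. Then $P$ is decomposable if and only if there is $C<\infty$ such that, for $k=1,2$, all $u,v\subseteq\Pp$ and all $x\in A^k_{u\cap v}$,
\begin{equation}\tag{M.1}\label{M1}
\boxed{\ \ell^k_{u\cap v}(x)\le0\ \Longrightarrow\ \min\{\ell_u^k(x),\ell_v^k(x)\}\le C\big(1+|\ell^k_{u\cap v}(x)|^{1/2}\big).\ }
\end{equation}
If $m_1=m_2$, this condition is equivalent to the one with $C=0$.
\end{theor}

The mixing weight plays no role. For equal means, the condition says that on $A^k_{u\cap v}$, a component with positive margin on $u$ and on $v$ must already have positive margin on $u\cap v$.

\subsection{Mixtures of any number of components}

Let $p\ge3$ and $K\ge2$. Denote by $D_u^k$ the margin computed with all the means set to zero, and let $V_w^k=\Sigma_k\R^w$. In the two conditions below, $k$ is a component, $i\ne j$ are two inputs, $w=\Pp\setminus\{i,j\}$ and $x\in V_w^k\setminus\{0\}$.
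\begin{equation}\tag{M.2}\label{M2}
\boxed{\ \text{For all }k,i,j,x:\quad D_w^k(x)\le0\ \Longrightarrow\ \min\{D^k_{w\cup i}(x),D^k_{w\cup j}(x)\}<0.\ }
\end{equation}
\begin{equation}\tag{M.3}\label{M3}
\boxed{\ \text{For some }k,i,j,x:\quad D_w^k(x)<0<\min\{D^k_{w\cup i}(x),D^k_{w\cup j}(x)\}.\ }
\end{equation}

\begin{theor}\label{th:gen}
Whatever the means and the weights, $P$ is decomposable under \eqref{M2} and is not decomposable under \eqref{M3}. Both conditions define open sets of tuples $(\Sigma_1,\dots,\Sigma_K)$. The tuples satisfying neither form a Lebesgue null set.
\end{theor}

Say that component $k$ \emph{dominates} a nonempty set $w$ if $\Sigma_{l,w}\prec\Sigma_{k,w}$ for all $l\neq k$. The example of \cite{cgp} assumes that a component with diagonal covariance dominates $\Pp$.

\begin{cor}\label{cor:dom}
(i) If one component dominates all sets of $p-1$ inputs, then $P$ is decomposable.

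(ii) Let $p\ge4$, and let the covariances lie outside the null set of Theorem \ref{th:gen}. If $P$ is decomposable, then one component dominates all sets of $p-2$ inputs.
\end{cor}

\section{Examples of distributions}\label{s3}

In this section $0<\alpha<1$. For two inputs, the first example is covered by \cite[Proposition 6]{cgp}.

\begin{exple}[Standard normal marginals]\label{ex:cop}
Let $R\succ0$ be a correlation matrix. Then
\[
P=\alpha N_p(0,\Id)+(1-\alpha)N_p(0,R)
\]
is decomposable if and only if $R_{ij}\ne0$ for at most one pair $i<j$.
\end{exple}

Here $p_X\ge\alpha\prod_ip_{X_i}$. So for $p\ge3$, Condition (C.2) cannot be replaced by a lower bound on the copula density, however close to $1$ this bound is.

\begin{exple}[An exact threshold]\label{ex:equi}
Let $p\ge3$ and $\Omega=a\,\Id+b\,\one\one^\top$, with $a,b>0$ and $a+b\le1$. Set $\lambda=a+(p-2)b$. Then $\alpha N_p(0,\Id)+(1-\alpha)N_p(0,\Omega)$ is decomposable if and only if
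\[
(p-2)\,b^2\le\lambda(1-\lambda).
\]
\end{exple}

In this family the condition of \cite{cgp} reads $a+pb<1$. The true threshold lies strictly between $a+(p-1)b=1$ and $a+(p-2)b=1$, so neither implication in Corollary \ref{cor:dom} can be reversed. The first numerical experiment of \cite{cgp} has $p=2$, $a=0.1$ and $b=0.4$. With the same $a$ and $b$, the mixture is decomposable for $p=3$ and for no $p\ge4$.

The last example exhibits a model with no decomposition. It shows that no moment assumption of fixed order on the output restores existence for all Gaussian mixtures.

\begin{exple}[An explicit model]\label{ex:model}
Let $b>0$. Let $Z_1,Z_2,Z_3$ be standard normal and $\varepsilon$ be uniform on $\{0,1\}$, all independent. Set $X_1=Z_1$ and $X_j=Z_j+\varepsilon bZ_1$ for $j=2,3$. Then
\[
Y=e^{X_1^2/4}\big(\one_{\{X_2>bX_1/2\}}-\one_{\{X_3>bX_1/2\}}\big)
\]
satisfies $\E|Y|^q<\infty$ for all $0<q<2+b^2/2$, and has no HOFD.
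\end{exple}

\section{Conclusions and Perspectives}\label{s4}

With three or more inputs, a Gaussian mixture need not support generalized sensitivity indices for all square integrable models. Failure occurs on an open set of parameters, and also arbitrarily close to independence. For two components the classification is complete. For four or more inputs and generic covariances, the dominance assumption of \cite{cgp} is necessary up to two dimensions.

Two questions remain. For $K\ge3$, on the exceptional null set, Theorem \ref{th:lim} still applies, but we have made it explicit only in special cases such as Corollary \ref{cor:easy}. Also, the model of Example \ref{ex:model} is unbounded. We do not know whether every bounded model has a HOFD under every finite Gaussian mixture.

\appendix

\section{Uniqueness and generalized sensitivity indices}

Choose $\sigma>0$ with $\sigma^2\Id\prec\Sigma_k$ for all $k$, and let $\nu=N_p(0,\sigma^2\Id)$. Then $d\nu/dP_k$ is bounded, so $L^2(P_k)\subseteq L^2(\nu)$. Let $(e_\beta)_{\beta\in\mathbb N^p}$ be the orthonormal product Hermite polynomials of $\nu$, and set $\hat f(\beta)=\int fe_\beta\,d\nu$. If $f$ depends only on $x_u$, then $\hat f(\beta)=0$ unless $\supp\beta\subseteq u$.

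\begin{lem}\label{le:herm}
Let $f_k,g_k\in L^2(P_k)$. If $\sum_k\alpha_k\hat f_k(\beta)\int e_\beta g_k\,dP_k=0$ for every $\beta$, then $\sum_k\alpha_k\int f_kg_k\,dP_k=0$.

In particular, if $f\in H_r$ and $\hat f(\beta)=0$ whenever $\supp\beta=r$, then $f\perp H_r^0$.
\end{lem}

\begin{proof}
Let $T_\lambda f(x)=\int f(\lambda x+\sqrt{1-\lambda^2}\,y)\,\nu(dy)$ for $|\lambda|<1$. Fix one component $N(m,\Sigma)$, with Lebesgue density $\varphi$, and let $f,g\in L^2(\varphi)$. The function $\Phi(\lambda)=\int g\,(T_\lambda f)\,\varphi$ is the integral of $(g\sqrt\varphi)(x)(f\sqrt\varphi)(y)\in L^2(\R^{2p})$ against the kernel
\[
\big(2\pi\sigma^2(1-\lambda^2)\big)^{-p/2}\exp\Big(-\frac{\sum_i(y_i-\lambda x_i)^2}{2\sigma^2(1-\lambda^2)}\Big)\sqrt{\frac{\varphi(x)}{\varphi(y)}} .
\]
In an eigendirection of $\Sigma$ with eigenvalue $s$, the quadratic part of the exponent is $-A(y-\lambda x)^2-b(x^2-y^2)$, where $A=1/(2\sigma^2(1-\lambda^2))$ and $b=1/(4s)$. Its coefficient of $x^2$ is negative and its determinant is $b\,(1/(2\sigma^2)-b)>0$. So it is negative definite. For complex $\lambda$ near any point of $(-1,1)$, the kernel is therefore bounded by $Ce^{-c(|x|^2+|y|^2)}$. Hence $\Phi$ is analytic on $(-1,1)$ and can be differentiated under the integral. By Mehler's formula, its $n$-th Taylor coefficient at $0$ is $\sum_{|\beta|=n}\hat f(\beta)\int e_\beta g\,\varphi$.

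By Jensen's inequality, $\int (T_\lambda f)^2\varphi\le\int f^2\,dN(\lambda m,\Sigma_\lambda)$, where $\Sigma_\lambda=\lambda^2\Sigma+(1-\lambda^2)\sigma^2\Id$. The density of $N(\lambda m,\Sigma_\lambda)$ with respect to $N(m,\Sigma)$ has supremum
\[
\Big(\frac{\det\Sigma}{\det\Sigma_\lambda}\Big)^{1/2}\exp\Big(\frac{1-\lambda}{2(1+\lambda)}\,m^\top(\Sigma-\sigma^2\Id)^{-1}m\Big),
\]
which is bounded for $\lambda\in[0,1)$. As $\lambda\to1$, we have $T_\lambda f\to f$ in $L^2(\varphi)$ for bounded continuous $f$, and thus for all $f\in L^2(\varphi)$.

Under the assumption, the analytic function $\sum_k\alpha_k\int g_kT_\lambda f_k\,dP_k$ has zero Taylor series at $0$. It vanishes on $(-1,1)$, and we let $\lambda\to1$. For the last claim, take $f_k=f$ and $g_k=g\in H_r^0$, and note that $e_\beta\perp g$ when $\supp\beta\subsetneq r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:uniq}]
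Suppose that $\sum h_u=0$, with $h_u\in H_u^0$ not all zero. Let $r$ be maximal for inclusion among the sets with $h_r\neq0$. If $\supp\beta=r$, then $\hat h_u(\beta)=0$ for all $u\ne r$, so $\hat h_r(\beta)=0$. Lemma \ref{le:herm} gives $h_r\perp h_r$, a contradiction.
\end{proof}

We shall also need the case where one input reveals the component.

\begin{lem}\label{le:label}
Fix $j\in\Pp$. In $\bigoplus_kL^2(\alpha_kP_k)$, set $L_u=\{(f,\dots,f):f\in H_u(P)\}$ if $j\notin u$, and $L_u=\bigoplus_kH_u(P_k)$ if $j\in u$. This system is free.
\end{lem}

\begin{proof}
Take a nontrivial relation and a maximal $r$ as above. Now $\hat h_u(\beta)$ is a vector of $\R^K$, and its entries are equal when $j\notin u$. By Lemma \ref{le:herm}, it suffices to show that $\hat h_r(\beta)e_\beta\perp h_r$ whenever $s=\supp\beta\subseteq r$.

If $s=r$, then $\hat h_r(\beta)=0$ as before. Let $s\subsetneq r$. If $j\notin r$, then $\hat h_r(\beta)e_\beta\in L_s$. If $s\cup j\subsetneq r$, then $\hat h_r(\beta)e_\beta\in L_{s\cup j}$. In the remaining case, $j\in r$ and $s=r\setminus j$. By maximality, any other $u\supseteq s$ with $h_u\ne0$ omits $j$. So $\hat h_r(\beta)=-\sum_{u\neq r}\hat h_u(\beta)$ has equal entries, and $\hat h_r(\beta)e_\beta\in L_s$. In each case the orthogonality follows from $h_r\in L^0_r$.
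\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ind}]
The summation map $\bigoplus_uH_u^0\to L^2(P)$ is bounded and injective. It is not onto, so its range is meagre by the open mapping theorem.

The system is not stable, and $H^0_\emptyset$ is orthogonal to the other $H_v^0$. Hence, for some fixed $u\ne\emptyset$, there are unit vectors $f\in H_u^0$ and $g\in\sum_{v\ne u,\emptyset}H_v^0$ with $\rho=\langle f,g\rangle$ arbitrarily close to $1$. Freeness gives $\rho<1$. For $\eta=f-tg$ with $t=\rho\mp\sqrt{1-\rho^2}$, we get
\[
S_u=\frac{1-t\rho}{1-2t\rho+t^2}=\frac12\pm\frac{\rho}{2\sqrt{1-\rho^2}} .\qedhere
\]
\end{proof}

\section{Limits of conditional distributions}

\subsection{Two compactness lemmas}

In this subsection the $\Gamma_k$ are fixed and $\theta$ is arbitrary. Let $\varphi_{k,u}$ be the density of the $u$-marginal of $\gamma_k$. Set $\delta_{kl}=(\mu_k-\mu_l)_u$ and
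\[
\pi_{k,u}(z)=\frac{a_k\varphi_{k,u}(z)}{\sum_la_l\varphi_{l,u}(z+\delta_{kl})} .
\]
This is the posterior probability of component $k$, given the coordinates in $u$, at the point $\mu_k+z$. Define $J_k:L^2(\gamma_k)\to L^2(\R^u)$ by $J_kF=\sqrt{\varphi_{k,u}}\;\E_{\gamma_k}(F\mid z_u)$. By Bayes' formula, the $(k,l)$ block of $E_u^\theta$ is $J_k^*M_{kl}J_l$, where
\begin{equation}\label{eq:block}
M_{kl}\psi(z)=\sqrt{\pi_{k,u}(z)\,\pi_{l,u}(z+\delta_{kl})}\;\psi(z+\delta_{kl}).
\end{equation}
For a set $R$ defined by the coordinates $z_u$, write $H_u(\gamma_k;R)=\{F\in H_u(\gamma_k):F=0\text{ outside }R\}$.

\begin{lem}\label{le:strong}
(i) The projection $E_u^\theta$ depends only on the weights and on the $\delta_{kl}$. It is strongly continuous in them, zero weights being allowed.

(ii) Every sequence of parameters with positive weights has a subsequence along which all the $E_u^\theta$ converge strongly. In particular, $\mathcal L_w$ is compact and metrizable.

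(iii) Suppose that $\pi_{k,u}\to\one_R$ almost everywhere along such a subsequence. Then the limit space $L_u$ is the orthogonal sum of $H_u(\gamma_k;R)$ and a subspace of $\bigoplus_{l\ne k}L^2(\gamma_l)$.
\end{lem}

\begin{proof}
Part (i) follows from \eqref{eq:block} and dominated convergence.

For (ii), write $\pi_{k,u}=1/\sum_le^{-\Lambda_{kl}}$, where
\[
\Lambda_{kl}(z)=\log\frac{a_k\varphi_{k,u}(z)}{a_l\varphi_{l,u}(z+\delta_{kl})}=b_{kl}+\langle\Gamma_{l,u}^{-1}\delta_{kl},z\rangle+Q_{kl}(z).
\]
Here $b_{kl}$ is a real number and the quadratic form $Q_{kl}$ does not depend on $\theta$. Along a subsequence, each pair $(k,l)$ is in one of two cases.
\begin{itemize}
\item The vector $\delta_{kl}$ converges, and $b_{kl}$ converges in $[-\infty,\infty]$.
\item We have $|\delta_{kl}|\to\infty$, the direction of $\delta_{kl}$ converges, and $b_{kl}/|\delta_{kl}|$ converges in $[-\infty,\infty]$. Then $\Lambda_{kl}(z)$ tends to $+\infty$ or to $-\infty$ for each $z$ outside a hyperplane.
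\end{itemize}
So every $\pi_{k,u}$ converges almost everywhere. In the first case, $M_{kl}$ is a product of three strongly convergent contractions. In the second, $\|M_{kl}\psi\|^2\le\int e^{-|\Lambda_{lk}|}|\psi|^2\to0$.

In (iii), the $k$-th diagonal block of the limit projection is the projection onto $H_u(\gamma_k;R)$. When a diagonal block of an orthogonal projection is itself a projection, the other blocks of its row and column vanish.
\end{proof}

A \emph{word} is a nonempty finite product of the symbols $E_u$. Call it \emph{complete} if it contains the factor $E_{I\setminus i}$ for every $i\in I$. We write $W(\omega)$ for the value of a word $W$ on a system $\omega$.

\begin{lem}\label{le:comp}
If $W$ is complete, then $\omega\mapsto W(\omega)$ is a norm continuous map from $\mathcal L_w$ to the space $\mathcal K(\mathcal G)$ of compact operators.
\end{lem}

\begin{proof}
Set $\|F\|_i=\|F\|+\|\partial_iF\|$. Call a set \emph{$i$-regular} if, for every $\epsilon>0$, it lies within distance $\epsilon$ of a set bounded for $\|\cdot\|_i$.

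Under a Gaussian distribution $N(0,\Gamma)$, the variable $\xi_i=(\Gamma^{-1}z)_i$ is independent of the coordinates other than $z_i$. Let $\Pi_N$ be the projection onto the functions that are polynomials of degree at most $N$ in $z_i$, with coefficients depending on the other coordinates. Hermite expansion in $\xi_i$ gives
\begin{equation}\label{eq:hermite}
\|F-\Pi_NF\|\le CN^{-1/2}\|\partial_iF\|,\qquad\|\partial_i\Pi_NF\|\le CN^{1/2}\|F\|,\qquad\|\xi_iF\|\le C\|F\|_i .
\end{equation}
So a bounded set is $i$-regular if and only if $\Pi_N\to\Id$ uniformly on it. On direct sums, $\Pi_N$ acts on each coordinate.

\emph{Step 1: if $\mathcal S\subseteq\mathcal G$ is $i$-regular, so is $\bigcup_\theta E_u^\theta\mathcal S$.} The union is over parameters with positive weights. If $i\notin u$, then $\partial_iE_u^\theta F=0$, and the conclusion even holds for every bounded $\mathcal S$.

Let $i\in u$. We have $E_u^\theta=E_u^\theta G$, where $G=\bigoplus_k\E_{\gamma_k}(\cdot\mid z_u)$. On each coordinate, $\partial_iGF=G\partial_iF+G(\zeta F)$, where $\zeta$ is the derivative in $z_i$ of the conditional log-density of $z_{I\setminus u}$ given $z_u$. The variable $\zeta$ is Gaussian and independent of $z_u$. So $G$ is bounded for $\|\cdot\|_i$, and we are reduced to the case $u=I$.

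In that case, identify $\mathcal G$ with the $L^2$ space of the pair formed by a draw from the mixture and its component label. Condition on the coordinates of the draw other than $i$. On each fibre we get a one-dimensional mixture, with some parameter $\theta'$ and with variances that depend neither on $\theta$ nor on the fibre. There $E_I^\theta$ acts as $E^{\theta'}_{\{i\}}$, and $\Pi_N$ acts as a fixed projection $\Pi_N'$ of finite rank. By Lemma \ref{le:strong}(ii) in dimension one, the images of the unit ball under the operators $E_{\{i\}}^{\theta'}\Pi_N'$ lie in one compact set. Hence, for each $N$,
\[
\sup_\theta\|(\Id-\Pi_{N'})E_I^\theta\Pi_N\|\le\sup_{\theta'}\|(\Id-\Pi'_{N'})E_{\{i\}}^{\theta'}\Pi'_N\|\longrightarrow0\qquad(N'\to\infty).
\]
This proves Step 1.

\emph{Step 2: a set that is $i$-regular for every $i\in I$ is relatively compact.} Put $\psi=F_k\sqrt{\varphi_{k,I}}$. By \eqref{eq:hermite}, the norms of $\partial_i\psi$ and $\xi_i\psi$ in $L^2(\R^I)$ are at most $C\|F\|_i$. So, uniformly on an $i$-regular set, translations of $\psi$ in direction $i$ are continuous, and $\int_{|\xi_i|>T}|\psi|^2\to0$ as $T\to\infty$. The $\xi_i$ form a linear coordinate system. The Kolmogorov--Riesz theorem therefore applies.

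\emph{Step 3.} By Steps 1 and 2, the images of the unit ball under all the $W(\omega)$ lie in one compact set. The same holds for the adjoints, since the reversed word is complete. Let $\Pi^{(n)}$ be finite rank projections increasing to $\Id$. Then $\Pi^{(n)}W(\omega)\Pi^{(n)}\to W(\omega)$ in norm, uniformly in $\omega$. Each approximant is norm continuous in $\omega$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:lim} and first consequences}

We complexify all spaces, which changes neither freeness nor stability. To a system in a Hilbert space $\mathcal H$, attach the positive operator $B$ on tuples $h=(h_u)$ of vectors of $\mathcal H$ defined by
\[
\langle Bh,h\rangle=\Big\|\sum_uh_u\Big\|^2+\sum_u\|h_u-E_uh_u\|^2+\sum_u\sum_{v\subsetneq u}\|E_vh_u\|^2 .
\]
The system is free if and only if $B$ is injective. It is stable if and only if $B\ge c\,\Id$ for some $c>0$. The ``if'' part is clear. Conversely, in a stable system $\sum_{v\subsetneq u}L_v$ is closed. By the closed range theorem, the projection of $h_u$ onto this sum has squared norm at most $C\sum_{v\subsetneq u}\|E_vh_u\|^2$. Thus $\operatorname{dist}(h_u,L_u^0)^2\le C'\langle Bh,h\rangle$, and stability gives $\sum\|h_u\|^2\le C''\langle Bh,h\rangle$.

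We use four standard facts on C*-algebras \cite[Chapters 2 and 10]{dix}. Representations are taken up to unitary equivalence.
\begin{enumerate}
\item[(F1)] A positive noninvertible element of a unital C*-algebra has a nonzero kernel in some irreducible representation. The irreducible representations of $M_n(\mathcal A)$ are those of $\mathcal A$, applied entrywise.
\item[(F2)] The restriction of an irreducible representation to a closed two-sided ideal is zero or irreducible.
\item[(F3)] An irreducible representation of a C*-subalgebra is contained in the restriction of an irreducible representation of the whole algebra.
\item[(F4)] For a compact metric space $T$, the irreducible representations of $C(T,\mathcal K(\mathcal G))$ are the evaluations at points of $T$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:lim}]
Let $\mathsf E_u=\E(\cdot\mid X_u)$, acting on $L^2(P)$, and let $B$ be the operator of the system $(H_u)$. Conditioning on $X_w$ writes $L^2(P)$ as the direct integral of the spaces $L_I^{\theta(x_w)}$. On each fibre, $\mathsf E_{w\cup u}$ acts as $E_u^{\theta(x_w)}$.

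(a)$\Rightarrow$(b). We have $B\ge c\,\Id$ with $0<c\le1$. Let $B_w$ be the operator of the system $(H_{w\cup u})_{u\subseteq I}$. Take a tuple $h$ with $h_u=0$ unless $u\supseteq w$, and set $\chi_N=\exp(\mathrm iN\sum_{j\in w}X_j)$. Multiplication by $\chi_N$ commutes with $\mathsf E_v$ when $v\supseteq w$. When $v\not\supseteq w$, we have $\mathsf E_v(\chi_Nh_u)\to0$ in $L^2(P)$, by the Riemann--Lebesgue lemma and dominated convergence. Hence
\[
\langle B_wh,h\rangle=\lim_{N\to\infty}\langle B\chi_Nh,\chi_Nh\rangle\ge c\|h\|^2 .
\]
So for almost every $x_w$, the operator of the system $(E^{\theta(x_w)}_u)$ is at least $c\,\Id$ on tuples from $L_I^{\theta(x_w)}$. It leaves this subspace invariant and is at least $\Id$ on its orthogonal complement. The inequality extends to all $x_w$ by continuity, and then to strong limits.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Suppose that $P$ is not decomposable, so that $B$ is not invertible. Let $\mathcal A$ be the C*-algebra generated by the $\mathsf E_u$. Its unit is $\mathsf E_{\Pp}$, and $B$ is a matrix over $\mathcal A$. By (F1), there is an irreducible representation $\varrho$ of $\mathcal A$ such that the system $(\varrho(\mathsf E_u))$ is not free. Set
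\[
w=\{i:\varrho(\mathsf E_{\Pp\setminus i})=0\},\qquad I=w^c .
\]
Then $\varrho(\mathsf E_u)=0$ unless $u\supseteq w$. We have $w\ne\Pp$, because a system with a single nonzero space is free. The restriction of $\varrho$ to the C*-algebra $\mathcal A_w$ generated by the $\mathsf E_{w\cup u}$, $u\subseteq I$, has the same range as $\varrho$. So it is irreducible.

Interpret the symbol $E_u$ in $\mathcal A_w$ as $\mathsf E_{w\cup u}$. The norm of a linear combination $a$ of words is the essential supremum of its norms on the fibres. The fibres depend strongly continuously on $x_w$, and the norm is lower semicontinuous for the strong topology. Therefore
\begin{equation}\label{eq:norm}
\|a\|=\sup_{\omega\in\mathcal L_w}\|a(\omega)\|.
\end{equation}
In particular, each $\omega\in\mathcal L_w$ defines a representation $a\mapsto a(\omega)$ of $\mathcal A_w$.

Let $\mathcal J$ be the closed span of the complete words. It is an ideal of $\mathcal A_w$. By \eqref{eq:norm} and Lemma \ref{le:comp}, it is also a C*-subalgebra of $C(\mathcal L_w,\mathcal K(\mathcal G))$. By irreducibility, for any nonzero operators $U,U'$ on the space of $\varrho$ there is a word $W$ with $U\varrho(W)U'\ne0$. Applying this repeatedly to the nonzero operators $\varrho(\mathsf E_{\Pp\setminus i})$, $i\in I$, shows that $\varrho(\mathcal J)\ne0$.

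By (F2)--(F4), there are $\omega\in\mathcal L_w$ and an isometry $V$ into $\mathcal G$ with $V\varrho(b)=b(\omega)V$ for all $b\in\mathcal J$. For $a\in\mathcal A_w$ and $b\in\mathcal J$, we get
\[
V\varrho(a)\varrho(b)=a(\omega)b(\omega)V=a(\omega)V\varrho(b).
\]
The ranges of the $\varrho(b)$ span a dense subspace, so $V\varrho(a)=a(\omega)V$. Thus $V$ intertwines the projections of the two systems. It carries a nontrivial relation of $(\varrho(\mathsf E_u))$ to a nontrivial relation of $\omega$, and (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:easy}]
A system with $|I|=1$ is free, since $L_\emptyset^0\perp L_I^0$. For $w=\emptyset$, the only limit system is that of $P$, which is free by Proposition \ref{pr:uniq}. This settles $p\le2$. If the covariances are proportional, or all diagonal, the differences $\mu_k-\mu_l$ do not depend on $x_w$. Along a subsequence the weights converge. By Lemma \ref{le:strong}(i), every limit system is then the system of a Gaussian mixture, and so it is free.
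\end{proof}

The next lemma describes the obstruction mentioned in the Introduction.

\begin{lem}\label{le:obs}
Let $u,v\subseteq I$ be disjoint. Suppose that, along a sequence of values of $x_w$, we have $\pi_{k,u}\to1$ and $\pi_{k,v}\to1$ pointwise, while $\limsup a_k<1$. Then $P$ is not decomposable.
\end{lem}

\begin{proof}
Pass to a subsequence along which the system and the weights converge. Let $F\in\mathcal G$ be equal to $1$ in coordinate $k$ and to $0$ in the others. By Lemma \ref{le:strong}(iii), $F\in L_u\cap L_v$. But $L_\emptyset$ is spanned by $(\lim\sqrt{a_l})_l$, so $F\notin L_\emptyset$. By \eqref{eq:inter}, this limit system is not stable.
\end{proof}

\section{Explicit criteria}

For $\theta=\theta(x_w)$, the posterior probabilities and the margins are related by
\begin{equation}\label{eq:odds}
\log\frac{\pi_{k,u}(z)}{1-\pi_{k,u}(z)}=\frac12\,\ell^k_{w\cup u}(x_w,\mu_k+z)+O(1),
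\end{equation}
uniformly in $x_w$ and $z$. For $u=\emptyset$, we have $\pi_{k,\emptyset}=a_k$. We omit the index of sequences of values of $x_w$, and we pass to subsequences freely.

\subsection{Mixtures of two components}

We first isolate an algebraic step. Let $\gamma$ be a nondegenerate Gaussian distribution on $\R^I$. For each $u\subseteq I$, let
\[
R_u=\{z:c_u+\langle\nn_u,z\rangle>0\},
\]
where either $c_u\in\R$ and $\nn_u\in\R^u\setminus\{0\}$, or $c_u=\pm\infty$ and $\nn_u=0$. Set $\mathcal U_t=\{u:\supp\nn_u\subseteq t\subseteq u\}$.

\begin{lem}\label{le:half}
Suppose that the spaces $L_u=H_u(\gamma;R_u)$ form a system. Suppose also that, for every $t$ and all $u,v\in\mathcal U_t$,
\begin{enumerate}
\item[(i)] one of $R_u,R_v$ contains the other;
\item[(ii)] $R_u\cap R_v\subseteq R_{u\cap v}$.
\end{enumerate}
Then this system is free.
\end{lem}

\begin{proof}
Define the mixed difference $\square_tg(z,z')=\sum_{a\subseteq t}(-1)^{|a|}g(z'_a,z_{I\setminus a})$. It vanishes if $g$ does not depend on one of the coordinates in $t$.

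\emph{Claim. Let $u\in\mathcal U_t$ and $g\in H_t(\gamma;R_u)$, with $\square_tg=0$ almost everywhere. Put $s=\supp\nn_u$. Then $g=\sum_{i\in t\setminus s}g_i$ with $g_i\in H_{t\setminus i}(\gamma;R_u)$.}

If $s\neq\emptyset$, take $z'_s$ in the open set where $(\nn_u)_i(z'_i-z_i)<-|c_u+\langle\nn_u,z\rangle|$ for all $i\in s$. Every term with $a\cap s\ne\emptyset$ is then evaluated outside $R_u$, and vanishes. By Fubini's theorem, $\square_{t\setminus s}g=0$ almost everywhere. This also holds if $s=\emptyset$. If $t=s$, it says that $g=0$.

Otherwise, write $z_{t\setminus s}=\E_\gamma(z_{t\setminus s}\mid z_s)+\zeta$, where $\zeta$ is Gaussian and independent of $z_s$. For almost every $z_s$, the function $\zeta\mapsto g$ has zero mixed difference. Integrating this identity against $e_\beta(\zeta)\,\nu(d\zeta)\,\nu(d\zeta')$ shows that its Hermite coefficients of full support vanish. By Corollary \ref{cor:easy} it has a HOFD under the law of $\zeta$, and by Lemma \ref{le:herm} the top term is zero. The other terms are given by bounded linear operators that do not depend on $z_s$. Grouping them gives $g=\sum_{i\in t\setminus s}g_i$ with $g_i\in H_{t\setminus i}(\gamma)$. Multiplying by $\one_{R_u}$, which is a function of $z_s$, proves the claim.

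Now let $\sum h_u=0$ be a nontrivial relation, and let $r$ be maximal with $h_r\neq0$. Consider finite lists of triples $(u,t,g)$ with $h_u\ne0$, $u\in\mathcal U_t$ and $g\in H_t(\gamma;R_u)$, such that
\begin{equation}\label{eq:inv}
\sum_{\text{all triples}}g=0,\qquad\sum_{\text{triples with }u=r}\langle g,h_r\rangle=\|h_r\|^2 .
\end{equation}
The triples $(u,u,h_u)$ form such a list. We call $t$ the type of a triple.

In a nonempty list, choose a maximal type $t$. By (i), among the triples of this type there is one whose region $R_u$ contains all the others. For any other triple $(v,t,g)$, (ii) gives $g\in L_{u\cap v}$. Replace this triple by $(u,t,g)$. This preserves \eqref{eq:inv}. Indeed, if exactly one of $u,v$ equals $r$, then $u\cap v\subsetneq r$ by maximality of $r$, so that $\langle g,h_r\rangle=0$.

We can then merge the triples of type $t$ into a single one, $(u,t,g)$. By \eqref{eq:inv} and maximality of $t$, we have $\square_tg=0$. The claim replaces this triple by the triples $(u,t\setminus i,g_i)$, which are again of the required form.

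Each round strictly reduces the family of sets that are contained in some type. So we reach the empty list, and \eqref{eq:inv} gives $h_r=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Write $\{k,l\}=\{1,2\}$. Suppose that $\ell_w^k(x_w)=-\tau^2$ with $\tau\ge0$. Put
\[
\Delta=\mu_k-\mu_l,\qquad |y|_{l,u}^2=y_u^\top\Gamma_{l,u}^{-1}y_u,\qquad d_u=|\Delta|_{l,u},\qquad x(z)=(x_w,\mu_k+z).
\]
The number $d_u$ is nondecreasing in $u\subseteq I$. The Gaussian conditioning formula gives
\begin{align}
\ell^k_{w\cup u}(x(z))&=d_u^2-\tau^2+2\langle\Gamma_{l,u}^{-1}\Delta_u,z_u\rangle+|z|^2_{l,u}-|z|^2_{k,u},\label{eq:lk}\\
\ell^l_{w\cup u}(x_w,\mu_l+z)&=\tau^2+|z-\Delta|^2_{k,u}-|z|^2_{l,u}.\label{eq:ll}
\end{align}

\emph{Necessity.} Suppose that \eqref{M1} fails for every $C$. Then there are $k$, $w$, disjoint sets $u,v\subseteq w^c$ and a sequence of values of $x_w$, with $\ell^k_w=-\tau^2\le0$, such that
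\[
\frac{d_u^2-\tau^2}{1+\tau}\to\infty,\qquad\frac{d_v^2-\tau^2}{1+\tau}\to\infty .
\]
Since $d_u\le\tau+(d_u^2-\tau^2)^{1/2}$, we have $1+d_u=o(d_u^2-\tau^2)$. So \eqref{eq:lk} tends to $+\infty$ for every $z$, and the same holds for $v$. By \eqref{eq:odds}, Lemma \ref{le:obs} applies.

\emph{Sufficiency.} Assume \eqref{M1}, and consider a limit system, obtained along a sequence of values of $x_w$. We show that it is free. Since $\ell_w^1=-\ell_w^2$, we can choose $k$ so that $\ell_w^k=-\tau^2\le0$ along a subsequence.

\emph{Case 1: $\tau$ is bounded.} The weights then converge to positive limits. We may assume that each $\Delta_i$ converges or satisfies $|\Delta_i|\to\infty$. Apply \eqref{M1} to the sets $w\cup i$ and $w\cup j$ at the point $x(0)\in A^k_w$. It shows that at most one coordinate of $\Delta$ diverges. If none does, the limit is the system of a Gaussian mixture, and it is free.

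Suppose that $|\Delta_j|\to\infty$. For $u\not\ni j$, Lemma \ref{le:strong}(i) shows that $L_u=L^\theta_u$ for a fixed parameter $\theta$ with positive weights. For $u\ni j$, both \eqref{eq:lk} and \eqref{eq:ll} tend to $+\infty$, so $L_u=H_u(\gamma_k)\oplus H_u(\gamma_l)$. This is an isometric copy of a system of Lemma \ref{le:label}, and it is free.

\emph{Case 2: $\tau\to\infty$.} By \eqref{eq:ll}, $\pi_{l,u}\to1$ for all $u$. Let $c_u=\lim(d_u-\tau)\in[-\infty,\infty]$. If $c_u$ is finite, let $\nn_u=\lim\Gamma_{l,u}^{-1}\Delta_u/\tau\in\R^u$, which satisfies $\nn_u^\top\Gamma_l\nn_u=1$. Otherwise let $\nn_u=0$. In all cases, \eqref{eq:lk} gives
\begin{equation}\label{eq:limit}
\ell^k_{w\cup u}(x(z))/(2\tau)\longrightarrow c_u+\langle\nn_u,z\rangle .
\end{equation}
By Lemma \ref{le:strong}(iii), $L_u=H_u(\gamma_k;R_u)\oplus H_u(\gamma_l)$. The second summands form a free system by Proposition \ref{pr:uniq}. It remains to check the assumptions of Lemma \ref{le:half} for the first summands.

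Let $u\in\mathcal U_t$, with $c_u$ finite. Since $\nn_u$ is supported in $t$, we have $\Delta_t/\tau\to\Gamma_{l,t}\nn_u$. Hence $\nn_u$ is determined by $t$, which proves (i). It also follows that $d_t/\tau\to1$.

For (ii), let $u,v\in\mathcal U_t$ and $s=u\cap v$. Suppose that some $z\in R_u\cap R_v$ satisfies $c_s+\langle\nn_s,z\rangle<0$. These conditions involve only $z_s$. We may therefore replace the other coordinates of $z$ by their conditional means under $\gamma_k$, so that $x(z)\in A^k_{w\cup s}$. By \eqref{eq:limit}, $\ell^k_{w\cup s}(x(z))$ is eventually negative, and \eqref{M1} gives
\begin{equation}\label{eq:contr}
\min\{\ell^k_{w\cup u}(x(z)),\ell^k_{w\cup v}(x(z))\}\le C\big(1+|\ell^k_{w\cup s}(x(z))|^{1/2}\big).
\end{equation}
Since $\ell^k_{w\cup s}(x(z))\ge-\tau^2-|z|^2_{k,s}$, the right side is $O(\tau)$. This contradicts \eqref{eq:limit} if $c_u=c_v=+\infty$. If, say, $c_u$ is finite, then $d_t\le d_s\le d_u$ gives $d_s/\tau\to1$. By \eqref{eq:lk}, the right side of \eqref{eq:contr} is then $o(\tau)$. This again contradicts \eqref{eq:limit}, because $z\in R_u\cap R_v$.

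So $c_s+\langle\nn_s,\cdot\rangle\ge0$ on the open set $R_u\cap R_v$. The inequality is strict there, since $\nn_s\ne0$ when $c_s$ is finite. This proves (ii), and Theorem \ref{th:lim} shows that $P$ is decomposable.

\emph{Equal means.} If $m_1=m_2=m$, the margins are homogeneous of degree two in $x-m$. Multiplying $x-m$ by a large factor shows that \eqref{M1} implies the same condition with $C=0$.
\end{proof}

\subsection{Mixtures of any number of components}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Suppose that $|x_w|\to\infty$ and $x_w/|x_w|\to\xi$. Let $y^k$ be the point of $V_w^k$ with $y^k_w=\xi$. Then $(x_w,\mu_k+z)/|x_w|\to y^k$ for every $z$. By \eqref{eq:odds},
\begin{equation}\label{eq:ray}
\pi_{k,u}\to1\ \text{ if }D^k_{w\cup u}(y^k)>0,\qquad\pi_{k,u}\to0\ \text{ if }D^k_{w\cup u}(y^k)<0 .
\end{equation}

\emph{Failure under \eqref{M3}.} Go to infinity along the ray spanned by $x_w$. By \eqref{eq:ray}, Lemma \ref{le:obs} applies with $u=\{i\}$ and $v=\{j\}$.

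\emph{Decomposability under \eqref{M2}.} Let $|w|=p-2$. On $V^k_w$ we have $D^k_{w\cup i}\ge D^k_w$, so \eqref{M2} forbids $D_w^k$ to vanish on $\R^w\setminus\{0\}$. This function is even and continuous, so its sign is constant. At any point, some component has a nonnegative margin. Hence some component dominates $w$. Domination passes to nonempty subsets, and a set has at most one dominating component. So every set $w$ with $1\le|w|\le p-2$ is dominated by a component $k(w)$, which also dominates its supersets of size at most $p-2$.

Consider now a limit system in $\mathcal L_w$, for any $w$. It is free if $|I|=1$, or if $x_w$ stays bounded. So assume that $1\le|w|\le p-2$ and $|x_w|\to\infty$, and let $k_0=k(w)$. For all $u\subseteq I$ we have $D^{k_0}_{w\cup u}(y^{k_0})\ge D_w^{k_0}(y^{k_0})>0$. By \eqref{eq:ray} and Lemma \ref{le:strong}(iii), $L_u$ is the orthogonal sum of $H_u(\gamma_{k_0})$ and a subspace of the other coordinates.

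Let $k\neq k_0$. By domination, $D^k_{w\cup u}(y^k)<0$ whenever $|u|\le|I|-2$. Moreover $y^k\in V^k_{w'}$ for all $w'\supseteq w$. So, by \eqref{M2}, the same inequality holds for all the sets $u$ of size $|I|-1$ except at most one. Thus there is at most one $u\ne I$ for which $L_u$ has a nonzero $k$-th coordinate.

Let $\sum h_u=0$ with $h_u\in L_u^0$. Then $h_I=0$, because it is orthogonal to the other terms. For $k\ne k_0$, at most one remaining term has a nonzero $k$-th coordinate, so none has. Hence $h_u\in H_u^0(\gamma_{k_0})$ for all $u$, and Proposition \ref{pr:uniq} gives $h_u=0$. We conclude by Theorem \ref{th:lim}.

\emph{The exceptional set.} Write $x=\Sigma_ky$, with $y$ in the unit sphere of $\R^w$. Condition \eqref{M3} is clearly open. The negation of \eqref{M2} says that
\begin{equation}\label{eq:weak}
D_w^k(x)\le0\le\min\{D^k_{w\cup i}(x),D^k_{w\cup j}(x)\}
\end{equation}
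for some $k,i,j,y$. It is closed, by compactness of the sphere.

Suppose that \eqref{eq:weak} holds. We find tuples satisfying \eqref{M3} arbitrarily close by. If $D_w^k(x)<0$, multiply $\Sigma_k$ by $1+\epsilon$. This leaves $V_w^k$ unchanged and adds the same small positive amount to the three margins.

If $D_w^k(x)=0$, keep $x_w$ and $\Sigma_{k,w}$ fixed, and perturb the regression coefficients of $(X_i,X_j)$ on $X_w$ under $P_k$. We can arrange that each of the new coordinates $x_i,x_j$ of $x\in V_w^k$ differs from its conditional mean, given $x_w$, under every $N(0,\Sigma_l)$ with $l\ne k$. Adding $i$ or $j$ to $w$ then strictly increases the quadratic form of every such $l$, but not that of $k$. So both margins on the right of \eqref{eq:weak} are positive. Multiplying $\Sigma_k$ by $1-\epsilon$ now gives \eqref{M3}.

The set where neither condition holds thus has empty interior. It is semialgebraic by the Tarski--Seidenberg theorem, so it has measure zero.
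\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dom}]
In (i), the dominating component has $D_w^k(x)>0$, and every other component has $D^k_{w\cup i}(x)<0$. So \eqref{M2} holds. In (ii), \eqref{M2} holds by Theorem \ref{th:gen}. Since $p\geq4$, any two inputs lie in a common set of size $p-2$. The component $k(w)$ of the previous proof is therefore the same for all $w$.
\end{proof}

\section{Examples of distributions}

In the first two proofs, component $1$ is $N_p(0,\Id)$, and we use \eqref{M1} with $C=0$.

\begin{proof}[Proof of Example \ref{ex:cop}]
Suppose that $R_{ab}\neq0$ and $R_{ac}\ne0$ for distinct $a,b,c$. Let $x$ be column $a$ of $R$, and let $w=\{a\}$. Then $x\in A_w^2$ and
\[
\ell^2_w(x)=0,\qquad\ell^2_{w\cup b}(x)=R_{ab}^2,\qquad\ell^2_{w\cup c}(x)=R_{ac}^2 .
\]
So \eqref{M1} fails. Otherwise the correlated pairs are disjoint. If $\{a,b\}$ and $\{c,d\}$ are two of them, let $x$ be the sum of columns $a$ and $c$, and let $w=\{a,c\}$. The margins on $w$, $w\cup b$ and $w\cup d$ are $0$, $R_{ab}^2$ and $R_{cd}^2$, so \eqref{M1} fails again.

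If no pair other than $\{a,b\}$ is correlated, then $\ell_u^k=\ell^k_{\{a,b\}}$ when $u\supseteq\{a,b\}$, and $\ell_u^k=0$ otherwise. So \eqref{M1} holds.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:equi}]
Let $n=p-2$, $w=\Pp\setminus\{i,j\}$ and $x=\Omega y$ with $y\in\R^w$. Write $y=y_0+(t/n)\one_w$, with $y_0\perp\one_w$. A direct computation gives
\[
\ell_w^2(x)=-a(1-a)|y_0|^2-\lambda(1-\lambda)\frac{t^2}{n},\qquad\ell^2_{w\cup i}(x)=\ell^2_{w\cup j}(x)=\ell_w^2(x)+b^2t^2 .
\]
Suppose that $nb^2>\lambda(1-\lambda)$. If $\lambda\le1$, the choice $y_0=0$, $t=1$ violates \eqref{M1}. If $\lambda>1$, then $n\ge2$, and we can take $t=1$ and $y_0$ such that $\ell_w^2(x)=0$. This also violates \eqref{M1}.

Suppose that $nb^2\le\lambda(1-\lambda)$. Condition \eqref{M1} is trivial for nested sets, so let $i\in u\setminus v$ and $j\in v\setminus u$. On $A^2_{u\cap v}\subseteq A_w^2$ we have $\ell_u^2\le\ell^2_{w\cup i}\le0$. Moreover $\lambda<1$, so component $1$ dominates $w$. Hence $\ell^1_{u\cap v}>0$ on $A^1_{u\cap v}\setminus\{0\}$, and \eqref{M1} holds for both components.
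\end{proof}

\begin{proof}[Proof of Example \ref{ex:model}]
Given $X_1=t$, the two indicators differ with probability at most $e^{-b^2t^2/8}$. So $\E|Y|^q<\infty$ when $q/4-b^2/8<1/2$.

Write $Y=\eta(X)$, and suppose that $\eta=\sum\eta_u$ is a HOFD. The functions $\eta\one_{\{|x_1|\le N\}}$ belong to $H_{\{1,2\}}+H_{\{1,3\}}$ and converge to $\eta$. Hence $\hat\eta(\beta)=0$ whenever $\supp\beta\supseteq\{2,3\}$. Lemma \ref{le:herm} gives first $\eta_{\{1,2,3\}}=0$, and then $\eta_{\{2,3\}}=0$. Thus $\eta=f-g$, with $f\in H_{\{1,2\}}$ and $g\in H_{\{1,3\}}$.

The difference $f-e^{x_1^2/4}\one_{\{x_2>bx_1/2\}}$ is a function of $(x_1,x_2)$ that agrees Lebesgue almost everywhere with a function of $(x_1,x_3)$. So it depends on $x_1$ only. Given $X_1$, the event $\{X_2>bX_1/2\}$ has probability exactly $1/2$. Therefore
\[
\|f\|^2\ge\E\,V(f\mid X_1)=\tfrac14\,\E\,e^{X_1^2/2}=\infty,
\]
which is a contradiction.
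\end{proof}

\end{document}
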